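# Maximum Likelihood on Binary Phylogenetic Trees: Galois Groups and Closed Form Solutions for Two States

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For two state symmetric characters under a molecular clock (MC), Chor, Khetan and Snir showed that the maximum likelihood (ML) point of the four taxa *fork* is a rational function of the data. The *comb*, in contrast, leads to an equation of degree 9 with Galois group $S_9$. We ask what is left of the fork's formulas on a larger tree: which quantities estimated by ML still have a closed form?

We answer this for the same substitution model, on every binary tree with at least five taxa under MC, and on every binary tree with at least four taxa without MC. In all these cases the Galois group of the likelihood equations is the full symmetric group. Without MC, a rational function of the fitted distribution is expressible by radicals in generic data if and only if it depends only on the distances between sister taxa. Under MC, it is so expressible if and only if it depends only on the age of a cherry attached directly to the root, when there is one. Every other such function has the largest possible degree, and together with the data it determines the whole solution rationally.

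The same dichotomy holds for the numerical estimates, with probability tending to one, on long alignments generated by the tree with positive finite edge lengths. The proofs rest on a general criterion for likelihood equations to have full symmetric Galois group.

**Keywords:** Maximum likelihood, phylogenetic trees, molecular clock, 2-state model, Galois group, monodromy, solvability by radicals

## 1. INTRODUCTION

Fitting edge lengths to a given tree by maximum likelihood [5] amounts to solving a system of algebraic equations. For the symmetric two state model, a few of these systems have been solved explicitly. Yang [17] treated three taxa under MC, and the unrooted three taxa tree is treated in [9, 10]. Chor, Khetan and Snir [2] solved the fork $((1,2),(3,4))$ by rational functions. They also reduced the comb $(((1,2),3),4)$ to a polynomial with Galois group $S_9$.

Later work has mostly counted solutions. Hoşten, Khetan and Sturmfels [11] found 1, 9 and 14 complex critical points for the fork, the comb and the unrooted quartet. Such counts, called ML degrees, have been computed for trees with up to five leaves [6], and the MC model has been described as a toric variety [3]. Galois groups of likelihood equations have been computed for individual small models [4, 8, 15], among them a Brownian motion tree. They are not always symmetric: the model of symmetric $3\times3$ matrices of rank two has ML degree 6 and a solvable group [4, 8]. We know of no determination of these groups for an infinite family of phylogenetic trees.

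A large ML degree does not by itself exclude formulas. Even an unsolvable Galois group leaves open that some particular edge length, or some combination of lengths, has a formula. This does happen. In the fork, the estimated distance within each cherry is the observed pairwise distance, and the same is true on certain arbitrarily large trees.

In this work we find all quantities of this kind, for binary trees with at least five taxa under MC or at least four without it. Call a cherry *free* if no clock is assumed, or if it is attached to the root. The distances within free cherries are estimated by their pairwise values. We prove that nothing else can be solved for by radicals, and that the Galois group permutes the critical points in all possible ways. The comb is not covered by our argument, but its group is known from [2].

The usual way to obtain a symmetric group is to prove double transitivity and find a transposition [7]. We obtain the transposition by the classical duality argument for Lefschetz pencils. We replace double transitivity by a connectedness argument along one line of data. This needs irreducibility of the Hessian determinant, a property studied for hyperplane arrangements in [13]. For trees, the required conditions follow from the way probabilities factor across a single edge.

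Section 2 fixes notation. Section 3 states the results and derives the identities we need. Section 4 proves the general criterion, and Sections 5 and 6 verify its two conditions. Section 7 identifies the closed forms, Section 8 treats random alignments, and Section 9 lists open problems. The appendix handles four small trees that need separate arguments.

## 2. DEFINITIONS, NOTATIONS, AND THE EDGE FACTORIZATION

In this section we define the model and recall how its probabilities factor along the tree.

### 2.1 Definitions and Notations

All trees are binary, with $n$ leaves. The states are $\pm1$, uniformly distributed at each node. An edge $e$ of length $q_e$ changes the state with probability $(1-\theta_e)/2$, where $\theta_e=e^{-2q_e}$. A *pattern* $\chi\in\{\pm1\}^n$ has probability $p_\chi=p_{-\chi}$. The correlation $r_{ij}=E[\chi_i\chi_j]$ is the product of the $\theta_e$ along the path from $i$ to $j$.

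In an *unrooted tree* the $\theta_e$ are independent parameters. They are determined by $p$ up to signs. In an *MC-tree*, $r_{ij}=r_w$ depends only on the last common ancestor $w$ of $i$ and $j$, and the $r_w$ are the parameters. Writing $y_w=\sqrt{r_w}$, with $y=1$ at leaves, the edge from $w$ to its child $w'$ has parameter $y_w/y_{w'}$.

A tree is *admissible* if it is unrooted with $n\ge4$, or an MC-tree with $n\ge5$. A *statistic* is a rational function of $p$ on the model. Examples are $r_{ij}$, $r_w$ and $\theta_e^2$, whose logarithms give distances, ages and edge lengths.

For a cherry $A=\{i,j\}$ put $a_A=r_{ij}$ and $h_A=(1+a_A)/2$. All cherries of an unrooted tree are *free*. A cherry of an MC-tree is *free* if its parent is the root.

Suppressing the root of an MC-tree gives an unrooted tree, whose cherries we call *unrooted cherries*. These are the cherries of the MC-tree, together with $\{i,j\}$ when $T=((T_0,i),j)$ for leaves $i,j$.

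"Generic" means outside a proper algebraic subset. Real parameters with $0<\theta_e<1$ are Zariski dense, so generic statements may be checked at generic real points. Functions are *independent* if their differentials are generically linearly independent.

### 2.2 The Edge Factorization

Direct an edge $e$ of the unrooted tree. Its *message* $m_e$ is the expected state at its head, given the pattern on the leaves behind it. The message from a leaf $i$ is $\theta_e\chi_i$. Otherwise, by the pruning recursion [5],
$$m_e=\theta_e\frac{m_1+m_2}{1+m_1m_2},$$
where $m_1,m_2$ are the incoming messages. Each such merge contributes a factor $1+m_1m_2$ to $2^np_\chi$.

If an edge divides a pattern into parts $\alpha$ and $\beta$, then
$$p(\alpha,\beta)=p(\alpha)\,p(\beta)\,(1+z_{\alpha\beta}),\qquad z_{\alpha\beta}=k_\alpha b_\beta. \tag{1}$$
Here $k_\alpha=(m_1+m_2)/(1+m_1m_2)$, and $b_\beta$ is the message arriving from the side of $\beta$. Both are odd functions of their patterns. We call $\alpha$ a *row* and $\beta$ a *column*.

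A cherry $A=\{i,j\}$ with stem $e$ contributes the factor $1+a_A\chi_i\chi_j$. According as $\chi_j=\pm\chi_i$, it sends the message $\chi_i\eta_A^\pm$, where
$$\eta_A^\pm=\theta_e\frac{\theta_i\pm\theta_j}{1\pm\theta_i\theta_j}.$$
Without MC, $a_A,\eta_A^+,\eta_A^-$ can replace $\theta_i,\theta_j,\theta_e$ as local coordinates. For a cherry of an MC-tree, $\eta_A^-=0$.

For $n\ge5$, the *inner coordinates* are the $\eta_A^\pm$ of the unrooted cherries, and the $\theta_e$ of all edges other than their stems and pendant edges. Thus
$$p_\chi=\prod_{A=\{i,j\}}(1+a_A\chi_i\chi_j)\cdot(\text{a function of the inner coordinates}), \tag{2}$$
where the product runs over the unrooted cherries.

## 3. MAXIMUM LIKELIHOOD ON ADMISSIBLE TREES

Here we separate the solvable part of the ML system from the rest, state the results, and collect identities for later use.

### 3.1 General ML System

Let $u_\chi$ be the number of sites with pattern $\chi$. Put $N=\sum u_\chi$, and let $u_A$ count the sites at which the two leaves of $A$ differ. For generic complex $u$, the function $\sum u_\chi\log p_\chi$ has a fixed number $D$ of critical points on the smooth part of the model [11]. The Galois group of the ML system permutes them. Over $\mathbb C(u)$ it equals the monodromy group [7].

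Define the *reduced probabilities*
$$g_\chi=2^np_\chi\Big/\prod_{A=\{i,j\}\text{ free}}(1+a_A\chi_i\chi_j).$$
Let $X$ be a smooth dense open part of the variety traced by $g$, on which no $g_\chi$ vanishes, and let $d=\dim X$.

**Claim 1.** *The model is birational to the product of $X$ with the affine space of the $a_A$, $A$ free. Its critical points are given by $\hat a_A=1-2u_A/N$ together with a critical point of $\ell_u=\sum u_\chi\log g_\chi$ on $X$.*

*Proof.* For an unrooted tree with $n\ge5$, $g$ depends only on the inner coordinates, by (2). For the quartet its entries are $1\pm z_{\alpha\beta}$, where $z$ is a $2\times2$ matrix of rank one that varies independently of the two $a_A$. For an MC-tree with a free cherry $B$, $g$ depends on $a_B$ and $r_{\rm root}$ only through $r_{\rm root}/h_B$.

In each case $p$ and $(a,g)$ determine each other rationally. The log-likelihood is a constant plus $\ell_u$ plus the sum over free $A$ of $(N-u_A)\log(1+a_A)+u_A\log(1-a_A)$. □

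For a statistic $f$, let $\hat f$ be its value at a critical point, viewed as an algebraic function of $u$.

**Theorem 1.** *For every admissible tree, the Galois group of the ML system over $\mathbb Q(u)$ and over $\mathbb C(u)$ is the symmetric group $S_D$. Moreover $D\ge9$ under MC, and $D\ge14$ without MC.*

**Theorem 2.** *Let $f$ be a statistic of an admissible tree. If $f$ is a function of the $a_A$ of the free cherries, then $\hat f$ is rational in $u$. Otherwise $\hat f$ has degree $D$ over $\mathbb C(u)$ and is not expressible by radicals. In that case the whole critical point is a rational function of $\hat f$ and $u$.*

In particular, no edge length of an unrooted tree with $n\ge4$ has a closed form. An MC-tree with $n\ge5$ has at most one internal node whose age has a closed form. By [2, 17], the MC-trees whose entire ML system is solvable by radicals are therefore exactly the fork and the trees with at most three leaves.

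### 3.2 Simplifying Identities

Let $n\ge5$. For an internal edge, (1) gives
$$\log g(\pm\alpha,\beta)=F_\alpha+G_\beta+\log(1\pm z_{\alpha\beta}), \tag{3}$$
where $F$ and $G$ are even functions of their patterns. The same holds for the quartet.

Let $W$ be the span of the differentials of the inner coordinates at a generic point of $X$, and let $d_0=\dim W$. Without MC, $d_0=d\ge5$.

The *main clades* of an MC-tree are the subtrees of the root that have at least three leaves. The one exception is $T=((T_0,i),j)$, whose main clade is $T_0$.

**Claim 2.** *(a) For every internal edge, the $dz_{\alpha\beta}$ span $W$.*

*(b) Under MC, the annihilator $W^\perp$ has a basis of vector fields $\sigma_i$, one for each main clade all of whose leaves lie in cherries. We have $\sigma_i(h_A)=h_A$ for the cherries of that clade, and $\sigma_i(h_A)=0$ for the other non-free cherries of the MC-tree.*

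*Proof.* (a) The $z_{\alpha\beta}$ are functions of the inner coordinates. For the converse, suppose a derivation $\partial$ kills $\kappa(m_1+m_2)/(1+m_1m_2)$ for all patterns on a side with at least three leaves, where $\kappa\ne0$ does not depend on the pattern. Put $\phi_i=\operatorname{artanh}m_i$. Then
$$\partial\phi_1+\partial\phi_2=-\frac{\partial\kappa}{2\kappa}\sinh(2\phi_1+2\phi_2).$$
Averaging over the sign of the second pattern gives
$$\partial\phi_1=-\frac{\partial\kappa}{2\kappa}\sinh2\phi_1\cosh2\phi_2 .$$
We may assume that $m_2$ comes from at least two leaves. It is strictly increasing in each leaf state, so $|m_2|$ takes at least two values. Hence $\partial\kappa=0$, and then $\partial m_1=\partial m_2=0$.

Now let $\partial$ kill all $z_{\alpha\beta}$. Apply this observation to a side with at least three leaves, taking for $\kappa$ a nonzero message from the other side. Then $\partial$ kills all messages entering the edge. Repeating with $\kappa=\theta_e$ toward the leaves shows that it kills all inner coordinates.

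(b) Within a main clade the inner coordinates are of three kinds:

- $y_w/y_{w'}$ for adjacent internal nodes that are not cherry nodes;
- $y_w/h_A$ for a cherry $A$ with parent $w$;
- $y_w$ for a leaf that has parent $w$ and lies in no cherry.

Keeping them fixed allows only a common scaling of these $y_w$ and $h_A$, and a leaf of the third kind forbids even that. The remaining inner coordinate determines the root parameter. For $T=((T_0,i),j)$ there are two remaining ones. They are $(r_w\pm r_{\rm root})/(y_{T_0}(1\pm r_{\rm root}))$, where $w$ is the parent of $i$, and they determine $r_w$ and $r_{\rm root}$. □

Every main clade contains a clade $C$ that is a triplet or a fork. Across the edge above $C$, we rescale the factors in (1) so that $b_\beta=E[\chi_1\mid\beta]$ for a leaf $1\in C$. Then $k_\alpha$ depends only on the $r_w$ with $w$ in $C$, and $b_\beta$ only on the other parameters.

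For a **triplet** $((1,2),3)$ put $a=r_{12}$ and $r=r_{13}$. Denote the rows $(1,1,1)$, $(1,1,-1)$, $(1,-1,1)$ by $+,-,0$. Then
$$8p(\pm)=1+a\pm2r,\quad 8p(0)=1-a,\qquad k_+=\frac{3+a}{1+a+2r},\quad k_-=\frac{1-a}{1+a-2r},\quad k_0=1 .$$
The pair $(k_+,k_-)$ determines $(a,r)$ rationally, and
$$F_-+\log k_-=F_0+\log k_0. \tag{4}$$

For a **fork** with cherries $A,B$, label each cherry by its common state, or by $*$ if its leaves differ. Fix a column, and put $b=b_\beta$, $z_A=b/h_A$, $z_B=b/h_B$ and $q=r_C/(h_Ah_B)$. Up to a common factor,
$$\begin{aligned}g(*,*)&=(1-h_A)(1-h_B),& g(i,*)&=h_A(1-h_B)(1+iz_A),\\ g(*,j)&=(1-h_A)h_B(1+jz_B),& g(i,j)&=h_Ah_B(1+iz_A+jz_B+ijq).\end{aligned} \tag{5}$$
The values of $k$ are, up to sign, $0$, $1/h_A$, $1/h_B$ and $(1/h_A\pm1/h_B)/(1\pm q)$. From (5),
$$\frac{g(i,j)\,g(*,*)}{g(i,*)\,g(*,j)}=1+\gamma_{ij},\qquad \gamma_{ij}=\frac{ij\,(q-z_Az_B)}{(1+iz_A)(1+jz_B)}. \tag{6}$$
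The matrix $\gamma$ has rank one and determines $z_A,z_B,q$. For example, $\gamma_{-j}/\gamma_{+j}=-(1+z_A)/(1-z_A)$.

We call four admissible trees *small*: the unrooted quartet, and the MC-trees (triplet, cherry), (fork, leaf) and (fork, cherry). In any other admissible tree we use the following *good edges*. Without MC they are the stems of cherries, with the cherry on the column side. Under MC they are the edges above the clades $C$.

**Claim 3.** *At a good edge, $k$ and $b$ depend on disjoint sets of local coordinates, and each $b_\beta$ is zero or nonconstant. There are two independent columns $b_1,b_2$, and three rows such that $k_1/k_3$ and $k_2/k_3$ are independent.*

*Proof.* Without MC take $b_1=\eta^+$ and $b_2=\eta^-$. By Claim 2(a), the ratios of the $k_\alpha$ have rank at least $d-2\ge3$.

Under MC the statement about rows follows from the formulas above. Near $r=0$ we have $b_\beta=\sum_jr_{1j}\beta_j+\cdots$, so no $b_\beta$ is a nonzero constant.

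If $C$ is not a child of the root, take the all-plus column and the column obtained by flipping the sibling subtree of $C$. Their linear terms are independent.

Otherwise the other subtree has $m\ge3$ leaves, and $b_\beta$ is $r_{\rm root}$ times a function of that subtree. Take the all-plus column and the column with one cherry leaf flipped. Their ratio tends to $m/(m-2)$ as the $r_w$ tend to 0, and to 1 as they tend to 1. So the ratio is nonconstant, and the two columns are independent. □

In particular $d_0\ge4$ whenever a good edge exists.

## 4. A CRITERION FOR THE SYMMETRIC GROUP

This section does not involve trees. Let $X\subset(\mathbb C^*)^M$ be smooth, irreducible and locally closed, of dimension $d\ge3$, with coordinates $g_i$. We shrink $X$ when convenient. Put $\ell_u=\sum u_i\log g_i$.

The *score* of a tangent vector $v$ at $x$ is
$$S(x,v)=(\partial_v\log g_i)_i .$$
The scores at $x$ form a $d$-dimensional space $V_x$. The point $x$ is critical for $u$ exactly when $u\in\Lambda_x:=V_x^\perp$, and then $H_u$ denotes the Hessian of $\ell_u$ at $x$.

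The pairs $(x,u)$ with $u\in\Lambda_x$ form a vector bundle $\mathcal I$ over $X$, irreducible of dimension $M$ [11, 12]. The Jacobian of the projection $\pi:\mathcal I\to\mathbb C^M$ is a unit times $\det H_u$. Let $R$ be its zero set, and put
$$\Sigma_x=\{([v],[\xi]) : H_u(v,\xi)=0\text{ for all }u\in\Lambda_x\}\subset\mathbb P^{d-1}\times\mathbb P^{d-1}.$$

**Proposition 1.** *Suppose that*

*(A) the score map $S$ is injective on a dense open subset of the tangent bundle, and*

*(B) $\dim\Sigma_x\le d-3$ for generic $x$.*

*Then $\pi$ is dominant, and its monodromy group $\Gamma$ is the full symmetric group. Furthermore $R$ is irreducible and reduced, and at its generic point $\pi$ is a fold, with local form $(t,s)\mapsto(t^2,s)$.*

*Proof.* **Step 1: the Hessian determinant.** Fix a generic $x$. Let $Y_j$ be the set of $[v]$ for which the map $u\mapsto H_u(v,\cdot)$ on $\Lambda_x$ has corank $j$. By (B), $\dim Y_j\le d-2-j$ for $j\ge1$, so $Y_0$ is dense.

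Consider the pairs $([v],u)$ with $H_u(v,\cdot)=0$. Those over $Y_0$ form an irreducible variety of dimension $M-d-1$. The others have dimension at most $M-d-2$. These pairs project onto $\{\det H_u=0\}$, which is thus a hypersurface in $\Lambda_x$, and is irreducible.

At its generic point the kernel of $H_u$ is a line, spanned by a generic vector $v$. The differential of the determinant there is a nonzero multiple of $u'\mapsto H_{u'}(v,v)$, which is not zero. Hence the determinant is an irreducible polynomial, $R$ is irreducible and reduced, and $\pi$ is dominant.

The condition $[v]\in Y_0$ also says that $S$ is an immersion at $(x,v)$. Note that this step used only (B).

**Step 2: the fold.** At a generic point of $R$ the kernel of $d\pi$ is spanned by $(v,0)$. We must show that it is transversal to $R$.

Suppose not. Integrating this line field on $R$ gives a curve $x(\tau)$ of critical points of $\ell_u$, with $x(0)=x$ and tangent $v$. Since $S$ is an immersion at $(x,v)$, the space $V_x+V_{x(\tau)}$ has dimension $2d$ for small $\tau\neq0$.

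Let $O\subset X\times X$ be the Zariski open set of $(x,y)$ with $\dim(V_x+V_y)=2d$. The triples $(x,y,u)$ with $(x,y)\in O$ and $u\in\Lambda_x\cap\Lambda_y$ form a connected manifold of dimension $M$. The triples $(x,x(\tau),u)$ depend injectively on $M$ parameters, so they fill an open part of it. On that part $\ell_u(x)=\ell_u(y)$.

Continue this identity analytically. Since $\pi_1(O)\to\pi_1(X\times X)$ is onto, all periods of $d\ell_u$ vanish for such $u$. A logarithmic form without periods is zero: on a smooth compactification it has no residues, so it is holomorphic and exact. This contradicts $H_u\ne0$.

**Step 3: a transposition.** Let $\Delta$ be the closure of $\pi(R)$, an irreducible hypersurface. Differentiating the critical equations shows that its tangent hyperplane at a generic $u=\pi(x,u)$ is $S(x,v)^\perp$.

Choose a smooth projective $\bar X\supset X$ on which $x\mapsto V_x$ extends to a morphism to the Grassmannian. Then $\pi$ extends to a proper map from a vector bundle over $\bar X$. Over a generic point of $\Delta$, each preimage $(y,u)$ has local form $(t,s)\mapsto(t^e,s)$.

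If $e\ge2$, the image of the differential is the tangent hyperplane of $\Delta$, and it contains $\Lambda_y$. Hence $S(x,v)\in V_y$. Now $(x,v)$ is generic, and the image of $S$ has dimension $2d$. The spaces $V_y$ with $y\notin X$ cover at most $2d-1$ dimensions. So $y\in X$, and (A) gives $y=x$.

Thus the monodromy around $\Delta$ is a single transposition, exchanging the two sheets of the fold.

**Step 4: connectedness.** Call two sheets equivalent if they are equal, or if their transposition lies in $\Gamma$. This is a $\Gamma$-invariant equivalence relation, and it suffices to show that it has one class. We work projectively in $u$. Let $\mathcal B$ be a hypersurface outside which $\pi$ is a covering.

Take a generic $x$ and a generic line $L\subset\mathbb P(\Lambda_x)$. By Steps 1 and 2, $\pi$ is either a local isomorphism or a fold at each point $(x,u)$ with $u\in L$. By Step 3, the one or two sheets near that point lie in a single class.

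This selects a class continuously near each $u\in L$, outside $\mathcal B$. The selections agree near common points of $L$, because $\pi$ is open along $\{x\}\times L$. By compactness they define a continuous choice of class on $\Omega\setminus\mathcal B$, for a neighborhood $\Omega$ of $L$.

The set $\Omega$ contains a generic line $L'$ of $\mathbb P^{M-1}$. By Zariski's theorem [18], the fundamental group of $L'\setminus\mathcal B$ maps onto that of $\mathbb P^{M-1}\setminus\mathcal B$. So $\Gamma$ fixes a class. Since $\mathcal I$ is irreducible, $\Gamma$ is transitive, and that class contains every sheet. □

## 5. THE HESSIAN CONDITION

In this section we verify (B) for admissible trees that are not small.

Let $([v],[\xi])\in\Sigma_x$. Then, in local coordinates, there is a tangent vector $\zeta$ such that the operator $\mathcal D=\partial_v\partial_\xi-\partial_\zeta$ kills every $\log g_\chi$ at $x$. This operator satisfies
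$$\mathcal D\phi(f)=\phi'(f)\,\mathcal Df+\phi''(f)\,\partial_vf\,\partial_\xi f .$$

Fix a good edge, and consider the cells $(\alpha,\beta)$ with $z_{\alpha\beta}\not\equiv0$. Call a matrix on these cells *additive* if it has the form $\lambda_\alpha+\mu_\beta$. By Claim 2, the additive matrix $\bar v=(\partial_v\log z_{\alpha\beta})$ determines $v$ modulo $W^\perp$. Let $Q$ be the entrywise product of $\bar v$ and $\bar\xi$.

**Claim 4.** *There are constants $c_1,c_2$ with*
$$Q_{\alpha\beta}=(c_1k_\alpha^{-2}-c_2k_\alpha^2)+(c_2b_\beta^{-2}-c_1b_\beta^2).$$
*Under MC, $c_1=0$.*

*Proof.* Put $P=Q/(1-z^2)$. The odd and even parts of (3) give
$$\mathcal D\log z=-P(1+z^2),\qquad \mathcal D(F_\alpha+G_\beta)=Pz^2 .$$
Hence $P=-\mathcal D(F_\alpha+G_\beta+\log z)$, and both $P$ and $Pk^2b^2$ are additive.

Write $P=\lambda_\alpha+\mu_\beta$. Taking a difference of two rows and of two columns in $Pk^2b^2$ gives
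$$\delta(\lambda k^2)\,\delta(b^2)+\delta(k^2)\,\delta(\mu b^2)=0,$$
where $\delta$ denotes the difference. Neither $k^2$ nor $b^2$ is the same for all patterns. So $P=c_1k^{-2}+c_2b^{-2}$, which gives the formula.

For a triplet, (4) shows that $P$ agrees in the rows $-$ and $0$, so $c_1=0$. For a fork, the row with $k=0$ shows that $\mathcal DG_\beta$ does not depend on $\beta$. Then neither does $Pz^2=c_1b^2+c_2k^2$, and again $c_1=0$. □

**Claim 5.** *The pairs $([\bar v],[\bar\xi])$ of nonzero matrices arising from $\Sigma_x$ form a set of dimension at most $d_0-3$, with one possible exception. Without MC there may be further pairs, in which $\partial_v(b_1/b_2)=0$ and $[\bar v]$ determines $[\bar\xi]$.*

*Proof.* First let $Q=0$. Let $J$ be the support of $\bar v$, so that $\bar\xi$ is supported on the complement $J^c$. Let $W_J$ and $W_{J^c}$ be the spans of the corresponding covectors $d\log z_{\alpha\beta}$. For fixed $J$, the pairs have dimension at most
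$$2d_0-2-\dim W_J-\dim W_{J^c}.$$
This is at most $d_0-3$ unless $W=W_J\oplus W_{J^c}$.

Take two rows with nonconstant ratio and two independent columns. Their four covectors satisfy exactly one linear relation, and it involves all four. In a direct sum decomposition, these four cells would lie on the same side. By Claim 3, such rectangles connect all cells. So the sum is not direct.

Now let $Q\ne0$. Write $\bar v=\lambda+\mu$ and $\bar\xi=\lambda^*+\mu^*$. Since $Q$ is additive,
$$\lambda\otimes\mu^*+\lambda^*\otimes\mu=0$$
when each vector is taken modulo constants. There are four cases.

1. One of $\bar v,\bar\xi$ is a constant matrix. Then the other is proportional to $Q$, and the pair is determined by $(c_1:c_2)$.
2. Both $\lambda$ and $\lambda^*$ are constant. Then $c_1k^{-2}-c_2k^2$ takes the same value at three distinct values of $k^2$. This forces $Q=0$, a contradiction.
3. Both $\mu$ and $\mu^*$ are constant. Comparing the columns $b_1,b_2$ gives $c_2=-c_1b_1^2b_2^2$, which is impossible under MC. Without MC, $Q=c_1(1-z_{\alpha1}^2)(1-z_{\alpha2}^2)/k_\alpha^2$ has no zero entry. This is the stated exception.
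4. None of the four vectors is constant. After scaling $\bar\xi$ and moving a constant between $\lambda$ and $\mu$, we have $\bar\xi=\lambda-\mu$. Then $\lambda^2=c_1k^{-2}-c_2k^2+c_3$ and $\mu^2=c_1b^2-c_2b^{-2}+c_3$ for some constant $c_3$. So $(c_1:c_2:c_3)$ determines the pair up to finitely many choices.

Cases 1 and 4 have dimension at most 2 without MC, where $d_0\ge5$. They have dimension at most 1 under MC, where $d_0\ge4$. □

The fields $\sigma_i$ are invisible in $\bar v$, so they need a separate argument.

**Claim 6.** *For any admissible MC-tree and generic real $x$, there are Hessians $H_*$ and $H_i$ at $x$, one $H_i$ for each $\sigma_i$, with the following properties.*

*(a) $H_i(\sigma_i,\sigma_i)\ne0$, and $H_i(\sigma_j,\cdot)=0$ for $j\neq i$.*

*(b) If $v\in W^\perp$ involves exactly $m\ge1$ of the $\sigma_i$, then the covectors $H_i(v,\cdot)$ and $H_*(v,\cdot)$ span at least $m+1$ dimensions.*

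*The data for $H_i$ have $N=0$, and $u_B=0$ for a free cherry $B$.*

*Proof.* By (2), $\sigma_i\ell_u$ depends on $u$ only through $N$ and the $u_A$. At a critical point, $H_u(\sigma_i,\cdot)=d(\sigma_i\ell_u)$.

Choose two cherries $A,A'$ in the clade of $\sigma_i$. Take data with $N=0$, $u_A=1-h_A(x)$ and $u_{A'}=-(1-h_{A'}(x))$, and with count zero for every other unrooted cherry. Then $\sigma_j\ell_u$ vanishes at $x$ for all $j$, so $d\ell_u\in W$.

Adding opposite weights to $(\alpha,\beta)$ and $(-\alpha,\beta)$ preserves $N$ and the counts. It changes $d\ell_u$ by a multiple of $dz_{\alpha\beta}$. By Claim 2(a), we can therefore make $x$ critical. The resulting Hessian $H_i$ kills $\sigma_j$ for $j\ne i$, and
$$H_i(\sigma_i,\cdot)=-\frac{dh_A}{1-h_A}+\frac{dh_{A'}}{1-h_{A'}} .$$
Since $h_A\ne h_{A'}$, this proves (a).

Let $H_*$ come from data $u=p$ lying exactly on the model at $x$. Then
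$$H_*(\sigma_i,\cdot)=-\sum_B\frac{\sigma_i(a_B)\,da_B}{1-a_B^2},$$
summed over the non-free unrooted cherries. Here the coefficients of $dh_A$ and $dh_{A'}$ have the same sign, while in $H_i(\sigma_i,\cdot)$ they have opposite signs. This proves (b). □

**Proposition 2.** *Condition (B) holds for every admissible tree.*

*Proof.* Small trees are treated in the appendix.

Without MC, apply Claim 5 to the stems of two different cherries. A pair that is exceptional for both has $v$ in a subspace of codimension two, and $[v]$ determines $[\xi]$. Such pairs have dimension at most $d-3$.

Under MC, first consider pairs with $v,\xi\notin W^\perp$. Fix their classes modulo $W^\perp$, and write $v=v_0+\sum s_i\sigma_i$ and $\xi=\xi_0+\sum s_i^*\sigma_i$. By Claim 6(a), $H_i(v,\xi)=0$ is a nontrivial equation in $s_i,s_i^*$ alone. So the total dimension is at most $(d_0-3)+(d-d_0)=d-3$.

If $v\in W^\perp$ involves $m$ of the $\sigma_i$, then Claim 6(b) gives dimension at most $(m-1)+(d-m-2)=d-3$. The case $\xi\in W^\perp$ is symmetric. □

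## 6. RECOVERING THE PARAMETERS FROM ONE SCORE

We now verify (A). By Proposition 2 and Step 1 of Proposition 1, $S$ is generically finite. If (A) fails, there is therefore an analytic map $(x,v)\mapsto(\tilde x,\tilde v)$ between open sets that preserves $S$, has open image, and is not the identity. We show that such a map must be the identity, shrinking its domain as needed.

A prime denotes differentiation along $v$. A tilde denotes the corresponding quantity at $(\tilde x,\tilde v)$. By (3), the score determines
$$t_{\alpha\beta}=\frac{z_{\alpha\beta}'}{1-z_{\alpha\beta}^2},\qquad E_{\alpha\beta}=F_\alpha'+G_\beta'-t_{\alpha\beta}z_{\alpha\beta}. \tag{7}$$
In particular, if $\tilde z=z^{\pm1}$, then also $\tilde z'=(z^{\pm1})'$.

**Claim 7.** *Suppose that $d$ independent functions $f$ on $X$ satisfy $\tilde f=f^\epsilon$ and $\tilde f'=(f^\epsilon)'$, for a fixed $\epsilon=\pm1$. Then $(\tilde x,\tilde v)=(x,v)$.*

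*Proof.* The hypothesis gives $\tilde x=\varphi(x)$ and $\tilde v=d\varphi(v)$ for a local map $\varphi$. Equality of scores then gives $g_\chi(\varphi(x))=c_\chi g_\chi(x)$ with nonzero constants $c_\chi$. So coordinatewise multiplication by $c$ preserves the closure of $X$.

This closure contains the all-ones vector, which comes from infinitely long edges. It also satisfies $\sum g_\chi=2^n$, because the events that different cherries agree are independent. Hence $\sum c_\chi^j=2^n$ for all $j\ge0$, and every $c_\chi$ equals 1. □

At a good edge, fix a nonzero row $\alpha$, and abbreviate $z_j=z_{\alpha j}$ and $t_j=t_{\alpha j}$ for $j=1,2$. Put
$$\rho=b_1/b_2,\qquad \mu=\rho'/\rho,\qquad \lambda_\alpha=z_1'/z_1,\qquad e_\alpha=t_1z_1-t_2z_2 .$$
With $\psi_j=z_j^2/(1-z_j^2)$, we have
$$e_\alpha=(\psi_1-\psi_2)\lambda_\alpha+\psi_2\mu. \tag{8}$$

**Claim 8.** *We have $\tilde\rho=\rho^\epsilon$ with $\epsilon=\pm1$. Moreover, one of the following holds simultaneously for all nonzero rows:*

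*(i) $\tilde z_{\alpha1}=z_{\alpha1}^\epsilon$;*

*(ii) $\tilde z_{\alpha1}=\big(z_{\alpha1}(e_\alpha+\mu)/e_\alpha\big)^\epsilon$.*

*Proof.* Since $z'/z=t/z-tz$, we have
$$e_\alpha=z_1(t_1-t_2/\rho),\qquad e_\alpha+\mu=(t_1-\rho t_2)/z_1. \tag{9}$$
Put $\tau=\rho+1/\rho$. Multiplying the two equations gives
$$e_\alpha(e_\alpha+\mu)=t_1^2+t_2^2-\tau t_1t_2 .$$
By (7), $\tilde e_\alpha=e_\alpha+\delta$, where $\delta$ does not depend on $\alpha$. Subtracting the last identity from its tilde version gives
$$(2\delta+\tilde\mu-\mu)\,e_\alpha+\delta(\delta+\tilde\mu)+(\tilde\tau-\tau)\,t_1t_2=0 .$$

For the three rows of Claim 3, the forms $\lambda_1,\lambda_2,\lambda_3,\mu$ are linearly independent in $v$. The three vectors $(e_\alpha,1,t_1t_2)$ are generically independent. To see this, set $\mu=\lambda_3=0$: in the other two rows, $e_\alpha$ and $t_1t_2$ become nonzero multiples of $\lambda_\alpha$ and $\lambda_\alpha^2$.

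Hence $\tilde\tau=\tau$, $\tilde\mu=\mu-2\delta$ and $\delta(\mu-\delta)=0$. So $\tilde\rho=\rho^{\pm1}$ and $\tilde e_\alpha\in\{e_\alpha,e_\alpha+\mu\}$. Solving (9) for $\tilde z_1$ gives the four listed possibilities. □

For a fork clade we use (5) directly. Fix a column with $b\not\equiv0$, and put $\nu_{ij}=(\log\gamma_{ij})'$. Write $s_i^A$ and $s_j^B$ for the derivatives of $\log(g(i,*)/g(*,*))$ and $\log(g(*,j)/g(*,*))$. Put
$$\kappa_A=\frac{h_A'}{h_A(1-h_A)},\qquad t_A=\frac{s_+^A-s_-^A}2=\frac{z_A'}{1-z_A^2},$$
and similarly for $B$. We regard $h_A,h_B,q,b$ and their four derivatives as eight independent variables.

**Claim 9.** *One of the following holds.*

*(i) These eight variables equal their tilde versions.*

*(ii) The quantities $\tilde h_A,\tilde h_B,\tilde\kappa_A,\tilde\kappa_B$ are fixed rational functions of the eight variables. At a generic point of the hypersurface $\nu_{++}=0$, these functions take the values $1,\,1,\,s_+^A,\,s_+^B$.*

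*Proof.* The score determines $s_i^A$, $s_j^B$ and, by (6), the quantities $\iota_{ij}=\nu_{ij}\gamma_{ij}/(1+\gamma_{ij})$. The sum $\nu_{ij}+s_i^A+s_j^B$ does not depend on $i,j$. So $\tilde\nu_{ij}=\nu_{ij}+\lambda$ for some $\lambda$, and
$$1/\tilde\gamma_{ij}=1/\gamma_{ij}+\lambda/\iota_{ij}.$$
Both $1/\gamma$ and $1/\tilde\gamma$ have rank one. Hence $\lambda(B_1+\lambda B_2)=0$, where
$$B_1=\frac1{\gamma_{++}\iota_{--}}+\frac1{\gamma_{--}\iota_{++}}-\frac1{\gamma_{+-}\iota_{-+}}-\frac1{\gamma_{-+}\iota_{+-}},\qquad B_2=\frac1{\iota_{++}\iota_{--}}-\frac1{\iota_{+-}\iota_{-+}} .$$

Given $\gamma$ and the score, all eight variables can be recovered. First $\gamma$ gives $z_A,z_B,q$. Next $\kappa_A=s_+^A-t_A(1-z_A)$, and likewise for $B$. Finally, computing $b$ and $b'/b$ in two ways gives linear equations for $h_A,h_B$:
$$z_Ah_A=z_Bh_B,\qquad t_A(z_A^{-1}-z_A)+\kappa_A(1-h_A)=t_B(z_B^{-1}-z_B)+\kappa_B(1-h_B). \tag{10}$$
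Their determinant $z_B\kappa_A-z_A\kappa_B$ is generically nonzero. The derivatives then follow from the score. So $\lambda=0$ gives (i).

Otherwise $\lambda=-B_1/B_2$. At a generic point of $\nu_{++}=0$, only $\iota_{++}$ vanishes, and $\lambda=-\iota_{--}/\gamma_{--}$ is finite and nonzero. So $1/\tilde\gamma_{++}$ has a pole there, while $1/\tilde\gamma_{+-}$ and $1/\tilde\gamma_{-+}$ do not. This gives $\tilde z_A=\tilde z_B=1$, $\tilde\kappa_A=s_+^A$ and $\tilde\kappa_B=s_+^B$.

The form $\nu_{++}$ involves $q'$, whereas $s_+^A-s_+^B$ does not. So $s_+^A\ne s_+^B$ at our point, and (10) gives $\tilde h_A=\tilde h_B=1$. □

**Proposition 3.** *Condition (A) holds for every admissible tree.*

*Proof.* Small trees are again left to the appendix.

*Unrooted trees.* Apply Claim 8 at the stem of a cherry $A$. In case (i), Claim 7 finishes the proof.

In case (ii), choose $d-1$ independent functions $z_{\alpha1}$, using Claim 2(a). Together with $\rho$ they form local coordinates. Fix $x$ and vary $v$. By (8), each $\tilde z_{\alpha1}$ is a nonconstant function of $\lambda_\alpha/\mu$, and these ratios vary independently. So the $\tilde z_{\alpha1}$ fill an open set.

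The $z_{\alpha1}$ depend only on the $d-1$ inner coordinates other than $\eta_A^-$. For another cherry $B$, the ratio $\eta_B^+/\eta_B^-$ is therefore a nonconstant algebraic function of them. Its tilde version must then vary with $v$. But Claim 8, applied at $B$, says that it does not. So case (ii) is impossible.

*MC-trees.* Choose a triplet or fork $C$ in each main clade. We show that the parameters of $C$ and all $b_\beta$ agree with their tilde versions, along with their derivatives. By Claim 2, these functions have rank $d$, so Claim 7 applies.

Let $C$ be a triplet. We have $E+t/z=(F+G+\log z)'$. So by (4), the quantity
$$t_{\alpha1}\,(1/z_{\alpha1}-1/\tilde z_{\alpha1})$$
is the same for $\alpha=-$ and $\alpha=0$.

Fix $x$ and $\mu\ne0$. By Claim 8 and (8), this quantity is a rational function of $\lambda_\alpha$ alone, and it vanishes at $\lambda_\alpha=0$. Since $\lambda_-$ and $\lambda_0$ vary independently, it vanishes identically. Only case (i) with $\epsilon=1$ allows this. Hence $k_\pm$, and with them $a$ and $r$, agree with their tilde versions, as do their derivatives.

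For any nonzero column, (7) now shows that $t_{\alpha\beta}k_\alpha(b_\beta-\tilde b_\beta)$ does not depend on $\alpha$. But $t_{+\beta}k_+$ involves $k_+'$, and $t_{0\beta}k_0$ does not. So $\tilde b_\beta=b_\beta$.

Let $C$ be a fork, and suppose that case (ii) of Claim 9 holds for some column $b$. By Claim 3, there is a column independent of $b$. Applying Claim 9 to that column expresses $\tilde h_A$ without using $b$ or $b'$. So the rational function giving $\tilde h_A$ depends only on the other six variables.

The form $\nu_{++}$ involves $b'$, so the hypersurface $\nu_{++}=0$ projects onto a dense set of values of those six variables. Hence $\tilde h_A\equiv1$, which contradicts the openness of the image. Thus case (i) holds for every nonzero column. □

## 7. THE GALOIS GROUP AND CLOSED FORM SOLUTIONS

In this section we prove Theorems 1 and 2. We first bound $D$ from below. Let $T/A$ be the tree obtained by replacing a cherry $A=\{i,j\}$ with a leaf.

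**Claim 10.** *For $n\ge5$ we have $D(T)\ge D(T/A)$ under MC, and $D(T)\ge(2^{n-2}-1)\,D(T/A)$ without MC.*

*Proof.* We construct nondegenerate critical points for special data. They persist for generic data.

Under MC, put generic weights on the patterns with $\chi_i=\chi_j$, and let $L_0$ be the log-likelihood. At $a=a_A=1$ it is the log-likelihood of $T/A$. At the critical points of $T/A$ we have $\partial_aL_0\ne0$. Indeed, the variety of pairs (critical point, data) of $T/A$ is irreducible, and $\partial_aL_0=1/2$ when the data equal the model distribution.

Now put weight $\varepsilon$ on one pattern with $\chi_i\ne\chi_j$. Its probability is $(1-a)p(\beta)/4$, so the equation for $a$ becomes $(1-a)\,\partial_aL_0=\varepsilon$. By the implicit function theorem, each critical point of $T/A$ extends to one of $T$.

Without MC, condition on whether $\chi_j=\pm\chi_i$. This gives the model $T/A$ with pendant parameter $\eta_A^\pm$. Give generic weights to the agreeing patterns, and $\varepsilon$ times generic weights to the others. As $\varepsilon\to0$, the system tends to that of $T/A$ together with
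$$\sum_\beta\frac{u_\beta k_\beta}{1+\eta_A^-k_\beta}=0 .$$
The $2^{n-2}$ values $k_\beta$ are generically distinct and nonzero, as their linear terms in the pendant parameters show. So this equation has $2^{n-2}-1$ simple roots. □

*Proof of Theorem 1.* Claim 1 and Propositions 1–3 give the group $S_D$ over $\mathbb C(u)$, and hence over $\mathbb Q(u)$. Every admissible tree can be reduced to the comb or to the quartet by collapsing cherries. These have ML degrees 9 and 14 [11, Example 15]. □

For Theorem 2 we must exclude formulas that mix the free cherries with the other parameters.

**Claim 11.** *If there is a free cherry, then for generic $x$ there is $u\in\Lambda_x$ with $N=0$, with $u_A=0$ for all free $A$, and with $H_u$ nondegenerate.*

*Proof.* Use the stem of a free cherry, with columns $b_1=\eta^+$ and $b_2=\eta^-$. Choose numbers $c_\alpha$ with sum zero. Put weights $c_\alpha(1\pm z_{\alpha1}(x))$ on $(\pm\alpha,1)$, and $-c_\alpha(1\pm z_{\alpha2}(x))$ on $(\pm\alpha,2)$.

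Then $N$ and all $u_A$ vanish, the terms $F,G$ in (3) cancel, and $x$ is critical. The Hessian is
$$-2\sum_\alpha c_\alpha\left(\frac{dz_{\alpha1}^2}{1-z_{\alpha1}^2}-\frac{dz_{\alpha2}^2}{1-z_{\alpha2}^2}\right).$$

Under MC, $z_{\alpha2}=0$. Take $c_\alpha\ne0$ exactly on a set of rows whose $dz_{\alpha1}$ form a basis of $W$. The radical of the Hessian is then $W^\perp$. If this is nonzero, add a small multiple of the form $H_i$ of Claim 6.

Without MC, take $c_\alpha\ne0$ exactly on $d-1$ rows with independent $z_{\alpha1}$. Complete squares in the coordinates $\log z_{\alpha1}$ and $\log\rho$. The determinant is a nonzero multiple of
$$\prod_\alpha c_\alpha\cdot\sum_\alpha c_\alpha k_\alpha^2 .$$
The $k_\alpha^2$ are not all equal, so this is nonzero for a generic choice with $\sum c_\alpha=0$. □

*Proof of Theorem 2.* The first statement follows from Claim 1. Write $f=f(a,x)$, where $a$ lists the free cherry parameters. Since $S_{D-1}$ is a maximal subgroup of $S_D$, either $\hat f$ generates the degree $D$ extension $\mathbb C(\mathcal I)$, or $\hat f\in\mathbb C(u)$. In the first case, Theorem 1 shows that $\hat f$ is not expressible by radicals. It remains to show that in the second case $f$ does not depend on $x$.

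Fix a generic $(a,x)$, and consider the linear space
$$\Lambda_{a,x}=\{u\in\Lambda_x : u_A=N(1-a_A)/2\text{ for all free }A\}.$$
If there are free cherries, its part with $N\ne0$ is a fibre of the map $(x,u)\mapsto(\hat a(u),x)$. By Claim 11, $\det H_u$ does not vanish identically on its hyperplane $N=0$.

By generic smoothness, the intersection of $R$ with a generic fibre is reduced, and its components consist generically of fold points. So a generic pencil in $\Lambda_{a,x}$ has $d$ simple singular members, all of them folds with $N\ne0$. If there are no free cherries, this follows directly from Proposition 1. The kernel vectors $v_1,\dots,v_d$ of these members belong to distinct eigenvalues of the pencil, so they form a basis.

If $\hat f\in\mathbb C(u)$, it takes equal values on the two sheets of each fold. Its derivative along $(v_i,0)$ therefore vanishes. Hence $\partial_{v_i}f(a,x)=0$ for all $i$, and $f$ depends only on $a$. □

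## 8. RESULTS ON RANDOM SEQUENCES

Theorem 2 concerns formulas that are valid for generic data. For a particular alignment, the estimate might still be a number built from radicals. We show that this is rare, using van der Waerden's method of reduction modulo primes [16].

**Theorem 3.** *Generate $N$ independent sites on an admissible tree whose edge lengths are positive and finite. Let $f$ be a statistic with rational coefficients that is not a function of the $a_A$ of the free cherries. With probability tending to 1 as $N\to\infty$, the value of $f$ at the ML point of this tree is an algebraic number of degree $D$ with Galois group $S_D$. In particular, it is not expressible by radicals.*

*Proof.* The ML estimate is consistent [1], so with probability tending to 1 it is an interior critical point.

Let $\Phi(u/N;t)$ be the minimal polynomial of $\hat f$. It has degree $D$ and group $S_D$, over $\mathbb Q$ and over $\mathbb C$. There is a nonzero polynomial $\Psi$ such that, whenever $\Psi(u/N)\ne0$, the polynomial $\Phi$ is defined and separable, and the value of $f$ at each interior critical point is one of its roots. This holds because the parametrization is an immersion in the interior, so that only non-generic data have a critical point in a given proper subvariety.

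Fix a cycle type, and let $\varpi$ be its proportion in $S_D$. We use the Chebotarev theorem for varieties over finite fields [14]. For every sufficiently large prime $l$, it shows that at least a fraction $\varpi/2$ of the $\mathbb F_l$-points of the hyperplane $\sum_\chi u_\chi/N=1$ satisfy $\Psi\ne0$ and give $\Phi$ this factorization type.

Fix $J$. Since $N$ has at most $\log_2N$ prime factors, we can choose $J$ such primes that do not divide $N$ and have size $O(\log^2N)$. Let $m$ be their product.

All patterns have positive probability. So every nontrivial Fourier coefficient of the law of $u$ modulo $m$, on the hyperplane $\sum u_\chi=N$, has modulus at most $(1-c/m^2)^N$ for a constant $c>0$. Thus $u$ is asymptotically uniform modulo $m$ on that hyperplane. By the Chinese remainder theorem, the probability that none of the $J$ primes exhibits our type is at most $(1-\varpi/2)^J+o(1)$.

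As $J$ is arbitrary, Dedekind's theorem shows that, with probability tending to 1, $\Psi(u/N)\ne0$ and the Galois group of $\Phi(u/N;t)$ contains every cycle type. A subgroup of a finite group that meets every conjugacy class is the whole group. □

## 9. CONCLUDING REMARKS

On admissible trees, the part of the fork's solution that survives is the pairwise estimate for a free cherry. In the fork both cherries are free, and the single remaining parameter has a linear equation. On an admissible tree, any one further statistic is algebraically as hard to obtain as the entire ML point.

Our proof identifies the group $S_D$ without computing $D$, and a formula for $D$ in terms of the tree shape remains open. We have not treated multifurcating trees or four state characters. Proposition 1 is available for these models, but its conditions would need new verifications.

## APPENDIX

## A. DETAILS FOR THE SMALL TREES

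We verify (A) and (B) for the four small trees. Two facts are used for the first two. Suppose that both $\log(1+z)$ and $\log(1-z)$ are linear combinations of the $\log g_\chi$. Then:

- a score determines $z'/(1+z)$ and $z'/(1-z)$, and so it determines $z$ when $z'\ne0$;
- every pair in $\Sigma_x$ satisfies $\partial_vz\cdot\partial_\xi z=0$.

**The unrooted quartet** ($d=3$). The two facts apply to the four entries of the rank one matrix $z$, and (A) follows. For (B), the vectors $\bar v$ and $\bar\xi$ have disjoint supports. They satisfy one linear relation involving all four entries, so each support has size two. This leaves finitely many pairs.

**The tree (triplet, cherry)** ($d=3$). The reduced probabilities are $8p(\alpha)$ and $8p(\alpha)(1\pm z_\alpha)$, for $\alpha\in\{+,-,0\}$, where $z_\alpha=k_\alpha b$. So the two facts apply to the three $z_\alpha$. These are birational coordinates on $X$, and (A) follows.

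For (B), use the coordinates $\log z_\alpha$. The vectors $v$ and $\xi$ have disjoint supports, so one of them, say $v$, is a coordinate vector. The Fisher information of the triplet is, up to sign, one of the Hessians. It is positive semidefinite, with kernel spanned by $(1,1,1)$. Each of its rows therefore has a nonzero off-diagonal entry, and this determines $[\xi]$.

**The tree (fork, leaf)** ($d=4$). Here (5) holds with a constant common factor. We have $d_0=3$, and $W^\perp$ is spanned by one field $\sigma$.

For (B), apply $\mathcal D$ to (6). We get $\mathcal D\log(1+\gamma_{ij})=0$. Also $\mathcal D\log\gamma_{ij}$ is a constant $\omega$, because the ratios of the $\gamma_{ij}$ are, up to sign, products of ratios of probabilities. Regarding $\nu_{ij}=d\log\gamma_{ij}$ as covectors, we obtain
$$\nu_{ij}(v)\,\nu_{ij}(\xi)=-\omega\,(1+\gamma_{ij}).$$
These four covectors span $W$, with the single relation $\sum ij\,\nu_{ij}=0$.

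Consider pairs with $v,\xi\notin W^\perp$, taken modulo $W^\perp$. For $\omega=0$ there are finitely many, as for the quartet. For $\omega\ne0$, the class of $v$ determines that of $\xi$, and it lies on the plane cubic
$$\sum_{i,j}ij\,(1+\gamma_{ij})/\nu_{ij}(v)=0 .$$

Let $\delta=d\log(z_A/z_B)$. The line $\delta=0$ contains the direction $\partial/\partial q$, at which all $\nu_{ij}$ are equal. This point is not on the cubic, since
$$\sum_{i,j}ij\,(1+\gamma_{ij})=\frac{4(q-z_Az_B)}{(1-z_A^2)(1-z_B^2)}\ne0 .$$
By symmetry in $v$ and $\xi$, all but finitely many pairs of classes have $\delta(v)\delta(\xi)\ne0$.

Now lift a pair to $v+s\sigma$ and $\xi+s^*\sigma$. The form $H_1$ of Claim 6 gives an equation with a nonzero $ss^*$ term, so the lifts have dimension at most one. Some combination $H$ of $H_1$ and $H_*$ has $H(\sigma,\sigma)=0$ and $H(\sigma,\cdot)\ne0$. This covector lies in the span of $dh_A$ and $dh_B$ and kills $\sigma$, so we may normalize it to be $\delta$. We obtain a second equation,
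$$s\,\delta(\xi)+s^*\delta(v)=\text{constant}.$$
When $\delta(v)\delta(\xi)\ne0$, the two equations have finitely many solutions. So these pairs have total dimension at most one. Pairs with $v$ or $\xi$ in $W^\perp$ have dimension at most one by Claim 6(b). This proves (B).

For (A), it suffices to exclude case (ii) of Claim 9. The score of $g(*,*)$ is $-\kappa_Ah_A-\kappa_Bh_B$. So case (ii) would give
$$\kappa_Ah_A+\kappa_Bh_B=s_+^A+s_+^B$$
on the hypersurface $\nu_{++}=0$. Neither side involves $q'$, and $\nu_{++}$ does, so the equation would hold identically. But the right side involves $b'$, with coefficient $1/(h_A+b)+1/(h_B+b)\ne0$, and the left side does not.

**The tree (fork, cherry)** ($d=4$). The variety $X$ has the same parameters as for (fork, leaf). The patterns in which the free cherry agrees give exactly the reduced probabilities of that tree. Adding coordinates preserves both (A) and (B). □
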